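# Linear Planning Suffices for Optimal Regret in MDPs with Adversarial Linear Rewards and Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

The Online Q-REPS algorithm of Neu and Olkhovskaya learns rewards that are linear in $d$ features, yet it optimizes over feature covariance matrices and uses quadratic action-value functions. We ask whether optimal regret requires such second-order planning, and show that it does not. We give a polynomial-time algorithm that accesses the dynamics only through a planner for linear rewards. Its regret over $T$ episodes of length $H$ is $\widetilde{\mathcal O}(dH\sqrt T+d^{3/2}H^2)$, and the leading term is minimax optimal up to logarithmic factors. The dynamics and the number of actions are arbitrary, and no exploratory policy is assumed. Known methods with the same access give $\widetilde{\mathcal O}(dH^2\sqrt T)$.

## 1 Introduction

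We consider a learner who plays $T$ episodes of length $H$ in a Markov decision process (MDP). The reward at each step is linear in a $d$-dimensional feature vector, with coefficients that an adversary may change between episodes. The learner sees only the $H$ rewards it collects, and competes with the best fixed policy.

Neu and Olkhovskaya [15] introduced this problem for linear MDPs with known dynamics. Their algorithm, Online Q-REPS, departs from its predecessor Q-REPS [3] by tying two state-action distributions together through their second moments:
$$\Phi_h^\top\mathrm{diag}(u_h)\Phi_h=\Phi_h^\top\mathrm{diag}(\mu_h)\Phi_h .$$
These constraints control the variance of the reward estimates one layer at a time. The price is that the action-value functions become quadratic forms $\varphi^\top Z_h\varphi$.

Second moments can be much harder to optimize than first moments. Suppose that each action writes one sign into a vector $x$, and that the features are $(1,x)$. Planning for a linear reward means choosing each sign separately, while planning for a quadratic reward contains MAX-CUT. This leads to our question:

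> *Must a learner plan with quadratic functions of the features in order to make full use of the $H$ rewards it sees in each episode?*

Our main contribution is a negative answer. We design an algorithm, Masked FTPL, that only calls a planner for linear rewards and has regret $\widetilde{\mathcal O}(dH\sqrt T)$ once $T\ge dH^2$. For large $T$, no algorithm has a better worst-case rate beyond logarithmic factors, even with unlimited computation. We do not assume linear dynamics.

For tabular MDPs with known dynamics, near-optimal regret is due to Zimin and Neu [20]. The bound of [15] is $\mathcal O(\sqrt{dHT\,D(\mu^*\|\mu_0)})$ after tuning. It requires an exploratory uniform policy, and with $K$ actions the relative entropy $D(\mu^*\|\mu_0)$ can be of order $H^2\log K$. Dai et al. [5] remove the exploration condition and obtain $\widetilde{\mathcal O}(H^3\sqrt{dT})$, hiding $\log K$, with a simulator and linear action-value functions. They propagate quadratic bonuses through the MDP. Both bounds can be smaller than ours when their assumptions hold, $K$ is small and $d$ is large. The log-determinant method of Zimmert and Lattimore [21] suggests another route to the rate $dH\sqrt T$, but it also optimizes over second moments.

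The established way to use a linear planner alone is to treat the MDP as one linear bandit of dimension $dH$ with rewards in $[0,H]$. The efficient algorithm of Hazan and Karnin [9] then gives $\widetilde{\mathcal O}(dH^2\sqrt T)$, which is the best bound we know to follow from published work in our setting. Liu, Wei and Zhou [13] use this reduction for linear MDPs with unknown transitions and obtain $\widetilde{\mathcal O}(d^5H^{9/2}\sqrt T)$. Estimating each layer separately does not by itself close the gap. The covariance of the stacked features can be $H$ times its block diagonal, so the usual analysis still loses $\sqrt H$.

Our algorithm follows the perturbed leader [10], and we analyze it through Gaussian smoothing [1]. The closest work is on perturbations for a single linear bandit: Lévy et al. [12] treat the cube and the ball, and Wei [19] obtains $\sqrt T$ regret on general sets with adaptive Gaussian noise. We choose covariances by a variational principle like the one behind the $\ell$-position of a convex body [7]. Our basic reward estimate is a one-point gradient estimate [8], and the idea of selecting an estimator by convex optimization appears in [11]. The new ingredient is to perturb random subsets of the layers at every density $1,\frac12,\frac14,\dots$, and to split each reward estimate among these densities. The splitting uses norm bounds for random submatrices [16, 17] and a telescoping argument modeled on the equivalence of the $K$- and $J$-methods of interpolation [4].

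**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|v\|_A^2=v^\top Av$. Vectors and matrices are divided into $H$ blocks, one per layer, and $\mathrm{bd}(W)$ is the block-diagonal part of $W$. Every $W\succeq0$ satisfies $W\preceq H\,\mathrm{bd}(W)$. For $W\succeq0$ and block-diagonal $Z$, we write
$$W\preceq_q Z\quad\text{if}\quad W\preceq qZ\ \text{ and }\ \mathrm{bd}(W)\preceq Z .$$
A quantity is *polynomial* if it is bounded by a fixed power of $dHT$. We assume $H,T\ge2$ and count operations in real arithmetic.

## 2 Preliminaries

The MDP has $H$ layers, a fixed initial state, and finite but arbitrarily large state and action sets. Given a feature map $\varphi$ with values in $\mathbb R^d$, each policy $\pi$ has a vector of feature expectations
$$y(\pi)=\big(\mathbb E_\pi[\varphi(X_h,A_h)]\big)_{h=1}^H .$$
These vectors form a compact convex set $\mathcal K$, whose projection on block $h$ is denoted by $\mathcal K_h$.

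**Assumption 1 (Linear rewards).** Before episode $t$, and possibly as a function of earlier episodes, the adversary chooses $\theta_t=(\theta_{t,h})_h$. The reward at step $h$ is $\langle\theta_{t,h},\varphi(x,a)\rangle\in[0,1]$.

**Assumption 2 (Linear planner).** Given $w\in\mathbb R^{dH}$, a planner returns a policy $\pi$ maximizing $\langle w,y(\pi)\rangle$, together with $y(\pi)$.

Section 3.4 allows the planner to be inexact. In episode $t$ the learner runs a policy $\pi_t$ and observes its rewards $R_{t,1},\dots,R_{t,H}$. The regret is
$$\mathfrak R_T=\max_{y^*\in\mathcal K}\ \mathbb E\Big[\sum_{t=1}^T\langle y^*-y(\pi_t),\theta_t\rangle\Big].$$

We first change coordinates in each layer.

**Lemma 1.** With polynomially many planner calls, one can compute a blockwise affine map into $\mathbb R^n$, $n\le dH$, after which:

1. $0\in\mathcal K\subseteq[-1,1]^n$.
2. Each $\mathcal K_h-\mathcal K_h$ contains the centered ball of radius $1/(6\sqrt n)$ in its block.
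3. A policy with vector $y$ has expected reward $c_{t,h}+\langle\theta_{t,h},y_h\rangle$ at step $h$, where the transformed parameter satisfies $\|\theta_t\|_\infty\le6$.

We use these coordinates from now on. If $n=0$ the regret vanishes, so assume $n\ge1$. Define the optimal value and its smoothed version by
$$V_0(w)=\max_{y\in\mathcal K}\langle w,y\rangle,\qquad V(w)=\mathbb E\,V_0(w+g),\qquad g\sim\mathcal N(0,I).$$
If $Y$ is the planner's vector at $w+g$, then $\nabla V(w)=\mathbb E Y$ and $\nabla^2V(w)=\mathbb E[Yg^\top]$. Hence
$$0\le V_0\le V\le V_0+n,\qquad\|\nabla V\|\le\sqrt n,\qquad0\preceq\nabla^2V\preceq\sqrt n\,I.\tag{1}$$

## 3 Algorithm and main results

The algorithm has levels $j=0,\dots,J$, where $J=\lceil\log_2H\rceil$. Let $L=J+1$ and $q_j=2^j$, so that $H\le q_J<2H$. With $\ell=\log(dHT)$ and a sufficiently large absolute constant $c$, set
$$\gamma=\frac1T,\qquad\Gamma=(108\,n^{3/2}LHT)^2,\qquad\varepsilon=(dHT)^{-c},\qquad\kappa=1+\log\frac{2n}{\varepsilon},$$
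$$\eta=\min\Big\{\frac1{\ell\sqrt T},\ \frac1{125L\kappa^2\sqrt{nH}}\Big\}.$$
In particular, $c$ is large enough that $\varepsilon\le1/(\sqrt n\,\Gamma)$.

### 3.1 The policy update rule

**Masks.** Before play, draw for each level $j$ a total of
$$N=\big\lceil2\varepsilon^{-2}\big(n^2\log(2n)+\log(LT)\big)\big\rceil$$
independent uniformly random colorings of the $H$ layers with $q_j$ colors. Each color class, possibly empty, is a *mask*. Mask $i$ has level $j(i)$, and $\Pi_i$ is the projection onto its layers.

A random mask is obtained by drawing a level, a coloring and a color uniformly. Writing $\mathbb I_j$ for the indicator of $j(i)=j$, we have
$$\mathbb E_i[\mathbb I_j\Pi_i]=\frac{I}{Lq_j}.\tag{2}$$
The purpose of the masks is to remove correlations between layers.

**Lemma 2.** With probability at least $1-1/T$, the following holds simultaneously for all levels $j$ and all pairs $W\preceq_{q_j}Z$. All but an $\varepsilon$ fraction of the masks of level $j$ satisfy $\Pi_iW\Pi_i\preceq\kappa\,\Pi_iZ\Pi_i$.

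We work on this event until the end of Section 4.

**The random policy.** The algorithm stores a vector $w_i\in\mathbb R^n$ for each mask and a block-diagonal matrix $\Lambda_j\succ0$ for each level. To act, it draws a mask $i$ and then, independently,
$$\xi\sim\mathcal N(0,\Pi_i\Lambda_{j(i)}\Pi_i),\qquad b\sim\mathrm{Ber}(1-\gamma),\qquad g\sim\mathcal N(0,I).$$
It runs the planner's policy for $bw_i+\xi+g$. The stored parameters are governed by the potential
$$\mathcal G(\mathbf w,\Lambda)=\mathbb E\,V(bw_i+\xi)-\frac12\sum_{j=0}^J\log\det\Lambda_j .$$
Define the means and curvature matrices
$$y_i=\mathbb E[\nabla V(w_i+\xi)\mid i],\qquad\bar y=\mathbb E_i[y_i],\qquad F_j=\mathbb E\big[\mathbb I_j\,\Pi_i\nabla^2V(bw_i+\xi)\Pi_i\big].$$
We call $(\mathbf w,\Lambda)$ *balanced* if
$$\mathbb E_i\|y_i-\bar y\|^2\le\varepsilon^2\quad\text{and}\quad\big\|\Lambda_j^{1/2}\mathrm{bd}(F_j)\Lambda_j^{1/2}-I\big\|\le\varepsilon\ \text{ for all }j.\tag{3}$$
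These are approximate stationarity conditions for $\mathcal G$ when the average $\mathbb E_i[w_i]$ is held fixed.

**The update.** Take any matrices $B_j$ with $F_j+\Lambda_j^{-1}\preceq B_j\preceq2(F_j+\Lambda_j^{-1})$, and let
$$G=\Big(\sum_jq_j^{-2}B_j^{-1}\Big)^{-1}.$$
Given a reward estimate $\widehat\theta$, replace each $w_i$ by $w_i+u_i$, where
$$u_i=\eta Lq_{j(i)}\Pi_i\zeta_{j(i)},\qquad\zeta_j=q_j^{-2}B_j^{-1}G\,\widehat\theta .\tag{4}$$
Since $\sum_j\zeta_j=\widehat\theta$, equation (2) gives $\mathbb E_i[u_i]=\eta\widehat\theta$. Thus $\mathbb E_i[w_i]$ always equals $\eta$ times the sum of the past estimates.

### 3.2 The reward estimator

Let $z=(\xi_hR_{t,h})_{h=1}^H$ be the perturbation multiplied, layer by layer, by the observed rewards. By Gaussian integration by parts and (3), $\mathbb I_jz$ is almost unbiased for $\theta_t$ at every level $j$. So is $\sum_jM_j\mathbb I_jz$ for any matrices $M_j$ of polynomial norm that sum to $I$. The central result of the paper is that these matrices can be chosen so that each level handles only directions in which its noise is small.

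**Proposition 1.** Let $(\mathbf w,\Lambda)$ be balanced. From $G$ and $\Lambda$ one can compute, in polynomial time, matrices $M_j$ and block-diagonal matrices $Z_j$ such that
$$\sum_jM_j=I,\qquad M_j^\top GM_j\preceq_{q_j}Z_j,\qquad\mathrm{tr}(Z_j\Lambda_j)\le240\,\kappa nq_j .$$

Our estimator is
$$\widetilde\theta_t=M_{j(i)}z,\qquad\widehat\theta_t=\widetilde\theta_t\cdot\mathbb I\Big\{\eta^2L^2\|\widetilde\theta_t\|_G^2\le\frac1{8\kappa}\Big\}.\tag{5}$$
It uses neither the visited states nor their feature covariances.

> **Algorithm 1: Masked FTPL**
>
> **Initialization:** Apply Lemma 1 and draw the masks. Set all $w_i=0$ and all $\Lambda_j=I$.
>
> **For** $t=1,\dots,T$, **repeat:**
> 1. Move to a balanced point, without changing $\mathbb E_i[w_i]$ or increasing $\mathcal G$.
> 2. Compute the matrices $B_j$, $G$ and $M_j$.
> 3. Draw $(i,\xi,b,g)$, run the planner's policy for $bw_i+\xi+g$, and observe the rewards.
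> 4. Form $\widehat\theta_t$ by (5) and update the vectors of all masks by (4).

### 3.3 The regret bound

**Theorem 1.** Under Assumptions 1 and 2, Masked FTPL uses polynomially many planner calls and arithmetic operations, and
$$\mathfrak R_T=\mathcal O\big(dH\sqrt T\,\ell^3+d^{3/2}H^2\ell^5\big).$$

The leading term is optimal up to logarithmic factors. Dani, Hayes and Kakade [6] give a finite action set in dimension $d$ and a randomized oblivious adversary with bounded rewards that force regret $\Omega(d\sqrt T)$ for large $T$. A constant feature shifts these rewards into $[0,1]$. Place independent copies of their instance in $H$ layers with one state each. For any one layer, feedback from the others is only additional randomness. The regrets therefore add up to $\Omega(dH\sqrt T)$.

### 3.4 Implementation

Step 1 needs only an approximate stationary point, and the gradients of $\mathcal G$ are expectations of planner outputs. Gradient descent with Monte Carlo estimates is therefore enough.

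**Proposition 2.** With probability at least $1-1/T$, Steps 1 and 2 can be carried out in all episodes within a fixed polynomial budget of planner calls and operations.

Call a planner *$\delta$-approximate* if, in the original coordinates, it returns $\pi$ and $\widehat y$ with
$$\|\widehat y-y(\pi)\|\le\delta,\qquad\langle w,y(\pi)\rangle\ge\max_{y\in\mathcal K}\langle w,y\rangle-\delta\|w\|.$$

**Proposition 3.** Suppose that $\|\varphi\|\le\sigma$ and $\|\theta_{t,h}\|\le R$ in the original coordinates, with $\sigma,R\ge1$. There is an absolute constant $c'$ such that Theorem 1 holds for a $\delta$-approximate planner whenever $\delta\le(dHT\sigma R)^{-c'}$. The running time is then also polynomial in $\log(\sigma R)$.

These propositions are proved in Appendices B and C.

## 4 Analysis

We derive Theorem 1 from three lemmas, which are proved in Appendix A. Here $\mathbb E_t$ conditions on everything determined before Step 3 of episode $t$, including $\theta_t$.

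The first lemma bounds the range of the log-determinant term.

**Lemma 3.** At a balanced point, $\frac1{2\sqrt n}I\preceq\Lambda_j\preceq\Gamma I$ for every $j$.

The second shows that $G$ measures the cost of an update.

**Lemma 4.** Step 4 of episode $t$ increases $\mathcal G$ by at most
$$(1-\gamma)\eta\langle\bar y_t,\widehat\theta_t\rangle+2\eta^2L^2\|\widehat\theta_t\|_G^2+\varepsilon\sqrt\Gamma .$$

The third plays the role that covariance matching plays in [15]. It bounds the variance by $\widetilde{\mathcal O}(dH)$, however the rewards within an episode are correlated.

**Lemma 5.** We have $\mathbb E_t\|\widehat\theta_t\|_G^2\le480\kappa^2n$ and $\|\mathbb E_t\widehat\theta_t-\theta_t\|\le1/(T\sqrt n)$.

To combine them, first suppose that Steps 1 and 2 never fail. Formally, replace any failed output by a valid one, which exists by Appendix B. Initially $\mathcal G\le2n$ by (1). After the last update, (1) and Lemma 3 give, for every $y^*\in\mathcal K$,
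$$\mathcal G\ge(1-\gamma)\langle y^*,\mathbb E_i[w_i]\rangle-\frac{Ln}2\log\Gamma=(1-\gamma)\eta\sum_t\langle y^*,\widehat\theta_t\rangle-\frac{Ln}2\log\Gamma .$$
Step 1 never increases $\mathcal G$. We sum Lemma 4 over the episodes and use $1-\gamma\ge\frac12$, $T\varepsilon\sqrt\Gamma\le1$ and Lemma 5 to get
$$\mathbb E\sum_t\langle y^*-\bar y_t,\widehat\theta_t\rangle\le\frac{6n+Ln\log\Gamma}\eta+1920\,\eta L^2\kappa^2nT .$$

Since $\|y^*-\bar y_t\|\le2\sqrt n$, replacing $\widehat\theta_t$ by $\theta_t$ costs at most $2$ in total. The learner's expected feature vector is $(1-\gamma)\bar y_t+\gamma y'_t$ for some $y'_t\in\mathcal K$, which costs at most $\gamma HT=H$. The failure events of Lemma 2 and Proposition 2 cost at most $H$ each. Altogether,
$$\mathfrak R_T\le\frac{6n+Ln\log\Gamma}\eta+1920\,\eta L^2\kappa^2nT+3H+2 .$$
The quantities $L$, $\kappa$ and $\log\Gamma$ are $\mathcal O(\ell)$, and $n\le dH$. Substituting $\eta$ proves Theorem 1. ∎

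## 5 Discussion

The minimax rate for adversarial linear rewards can be reached with the same planner that one would need if the rewards were known. In a linear MDP, such a planner only handles linear action-value functions.

The proof uses very little about MDPs. It applies to any compact convex set $\mathcal K\subseteq(\mathbb R^d)^H$ with a linear optimization oracle, provided that each block yields a bounded observation with the correct mean. It therefore also covers $H$ linear bandits whose actions are coupled by a convex constraint.

Three limitations remain. First, the running time is a polynomial of high degree, and we do not claim that the method is practical. Second, we have not removed the additive term $d^{3/2}H^2$. Third, the bound is optimal over all instances with given $d$ and $H$, but it does not improve when $D(\mu^*\|\mu_0)$ is much smaller than $dH$. We do not know whether a linear planner suffices for the refined rate $\sqrt{dHT\,D(\mu^*\|\mu_0)}$.

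## A Omitted proofs

### A.1 The proof of Lemma 1

Two planner calls maximize a linear function over the symmetric convex set $\mathcal K_h-\mathcal K_h$. Repeatedly maximizing along a basis of the orthogonal complement of the vectors found so far determines its span. Let $d_h$ be the dimension of this span and let $n=\sum_hd_h$.

With polynomially many such maximizations, the barycentric spanner algorithm [2] finds $v_1,\dots,v_{d_h}\in\mathcal K_h-\mathcal K_h$ such that every element of this set is a combination of them with coefficients in $[-2,2]$.

Fix a policy $\pi_0$ returned by the planner, and express $y_h-y_h(\pi_0)$ in the basis $3v_1,\dots,3v_{d_h}$. The first claim is immediate. The new difference set contains the vectors $\pm e_a/3$, and hence the ball of radius $1/(3\sqrt{d_h})$. The new reward coefficients are $3\langle\theta_{t,h},v_a\rangle$, which lie in $[-3,3]$ because rewards lie in $[0,1]$. ∎

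### A.2 The proof of Lemma 2

There are finitely many masks, so by a limiting argument we may assume $Z\succ0$. Conjugating by the block-diagonal matrix $Z^{-1/2}$ reduces the claim to $Z=I$.

We use the following consequence of the matrix Chernoff bound [17, Theorem 1.1]. If the $X_h$ are independent positive semidefinite $n\times n$ matrices with $\|X_h\|\le1$ and $\|\sum_h\mathbb EX_h\|\le1$, then
$$\mathbb P\Big(\Big\|\sum_hX_h\Big\|\ge s\Big)\le n(e/s)^s\le ne^{-s}\qquad\text{for }s\ge e^2.$$

Fix $W\preceq_{q_j}I$ and one color class $S$, with projection $\Pi$. Let $E_h$ be the projection onto block $h$. Then
$$\|\Pi W\Pi\|=\Big\|\sum_h\mathbb I\{h\in S\}\,W^{1/2}E_hW^{1/2}\Big\|.$$
The summands are independent and have norm at most $\|W_{hh}\|\le1$. Their means sum to $W/q_j\preceq I$. Thus $\|\Pi W\Pi\|>\kappa-1$ with probability at most $\varepsilon/2$.

The fraction of such classes in one coloring lies in $[0,1]$ and has mean at most $\varepsilon/2$. By Hoeffding's inequality, its average over the $N$ colorings exceeds $\varepsilon$ with probability at most $e^{-N\varepsilon^2/2}$.

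Every admissible $W$ has entries in $[-1,1]$. Divide $[-1,1]^{n\times n}$ into $(2n)^{n^2}$ cubes of side $1/n$, and select an admissible matrix from each cube that contains one. Every admissible matrix is within operator distance $1$ of a selected one. A union bound over the selected matrices and the $L$ levels completes the proof. ∎

### A.3 The proof of Lemma 3

By (3) and (1), $\frac12\Lambda_j^{-1}\preceq\mathrm{bd}(F_j)\preceq\sqrt nI$. This gives the lower bound.

For the upper bound, we first show that at every point, balanced or not,
$$\mathbb E[\mathbb I_jV(\xi)]\ge\frac{\sqrt{\|\Lambda_j\|}}{36\sqrt n\,LH}.\tag{6}$$
Let $h$ be a block in which $\Lambda_j$ attains its norm. By Lemma 1, there is $v\in\mathcal K-\mathcal K$ such that $v_h$ is a top eigenvector of this block and has length $1/(6\sqrt n)$.

With probability $1/(Lq_j)\ge1/(2LH)$, the mask has level $j$ and contains $h$. Given such a mask, $\langle\xi,v\rangle$ is a centered Gaussian. Its standard deviation is at least $\sqrt{\|\Lambda_j\|}/(6\sqrt n)$, because the blocks of $\xi$ are independent. Since $V_0(\xi)+V_0(-\xi)\ge|\langle\xi,v\rangle|$ and $\frac12\sqrt{2/\pi}\ge\frac13$, inequality (6) follows from $V\ge V_0\ge0$.

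At a balanced point, keep only the event $b=0$ in the definition of $F_j$. Gaussian integration by parts and convexity give
$$\tfrac32n\ge\mathrm{tr}(\Lambda_jF_j)\ge\gamma\,\mathbb E[\mathbb I_j\langle\xi,\nabla V(\xi)\rangle]\ge\gamma\big(\mathbb E[\mathbb I_jV(\xi)]-n\big).$$
Hence $\mathbb E[\mathbb I_jV(\xi)]\le3nT$, and (6) yields $\|\Lambda_j\|\le\Gamma$. ∎

### A.4 The proof of Proposition 1

Let $D_j=q_j^2\Lambda_j^{-1}$ and $\rho=6\kappa n$.

**Step 1: each level bounds $G$ against weakly correlated noise.** Let $X\preceq_{q_j}\Lambda_j$. We apply Lemma 2 to this pair, and use (1) on the exceptional masks:
$$\mathrm{tr}(F_jX)=\mathbb E\big[\mathbb I_j\,\mathrm{tr}\big(\nabla^2V(bw_i+\xi)\,\Pi_iX\Pi_i\big)\big]\le\kappa\,\mathrm{tr}(F_j\Lambda_j)+\varepsilon\sqrt n\,\mathrm{tr}X\le\tfrac32\kappa n+n .$$
The last step uses (3) and $\mathrm{tr}X\le n\Gamma$, which follows from Lemma 3. Also $\mathrm{tr}(\Lambda_j^{-1}X)\le n$, so $\mathrm{tr}(B_jX)\le3\kappa n+4n\le5\kappa n$. Since $G\preceq q_j^2B_j$, rescaling $X$ gives
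$$\max\big\{\mathrm{tr}(GX):\ X\succeq0,\ \ X\preceq q_jD_j^{-1},\ \ \mathrm{bd}(X)\preceq D_j^{-1}\big\}\le5\kappa n .$$

**Step 2: duality splits $G$ at each level.** This semidefinite program and its dual are both strictly feasible, so their values agree [18]. Hence there are a block-diagonal $A_j\succeq0$ and a matrix $W_j\succeq0$ with
$$G\preceq A_j+W_j,\qquad\mathrm{tr}(A_jD_j^{-1})+q_j\,\mathrm{tr}(W_jD_j^{-1})\le\rho.\tag{7}$$
Finding them only requires solving the dual to additive accuracy $\kappa n$. After conjugation by $D_j^{-1/2}$ its data have polynomial norm, so this takes polynomial time.

We adjust the two extreme levels without violating (7). Since $q_0=1$, we may replace $(A_0,W_0)$ by $(0,A_0+W_0)$. Since $q_J\ge H$, we may replace $(A_J,W_J)$ by $(A_J+H\,\mathrm{bd}(W_J),0)$.

Define $U_j=(A_j+W_j)^{-1}A_j$, where the inverse exists because $G\succ0$. Then $U_0=0$ and $U_J=I$. Moreover,
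$$U_j^\top GU_j\preceq A_j(A_j+W_j)^{-1}A_j\preceq A_j,$$
and in the same way $(I-U_j)^\top G(I-U_j)\preceq W_j$.

**Step 3: consecutive differences satisfy both bounds.** For $k=1,\dots,J$, let
$$\Delta_k=U_k-U_{k-1}=(I-U_{k-1})-(I-U_k).$$
Then $\sum_k\Delta_k=I$. The two expressions for $\Delta_k$ give
$$\Delta_k^\top G\Delta_k\preceq\bar A_k:=2(A_k+A_{k-1}),\qquad\Delta_k^\top G\Delta_k\preceq\bar W_k:=2(W_k+W_{k-1}).$$
With $\bar D_k=D_k+D_{k-1}$, inequality (7) implies
$$\mathrm{tr}(\bar A_k\bar D_k^{-1})\le4\rho,\qquad\mathrm{tr}(\bar W_k\bar D_k^{-1})\le6\rho/q_k .$$

**Step 4: each difference is shared between its two levels.** For $j\in\{k-1,k\}$, define
$$O_{kj}=\bar D_k^{-1}D_j,\qquad M_{kj}=\Delta_kO_{kj},\qquad Z_{kj}=O_{kj}^\top\big(\bar A_k/q_j+\mathrm{bd}(\bar W_k)\big)O_{kj}.$$
The matrices $O_{kj}$ are block diagonal, and $O_{k,k-1}+O_{kk}=I$.

By Step 3, the bound through $\bar A_k$ gives $M_{kj}^\top GM_{kj}\preceq q_jZ_{kj}$. The bound through $\bar W_k$ gives $\mathrm{bd}(M_{kj}^\top GM_{kj})\preceq Z_{kj}$. Since $O_{kj}D_j^{-1}O_{kj}^\top=\bar D_k^{-1}D_j\bar D_k^{-1}\preceq\bar D_k^{-1}$, we also have
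$$\mathrm{tr}(Z_{kj}D_j^{-1})\le\frac{4\rho}{q_j}+\frac{6\rho}{q_k}\le\frac{10\rho}{q_j}.$$

Finally, set $M_j=\sum_kM_{kj}$ and $Z_j=2\sum_kZ_{kj}$. Each sum has at most two terms. Therefore $\sum_jM_j=I$, $M_j^\top GM_j\preceq_{q_j}Z_j$, and
$$\mathrm{tr}(Z_j\Lambda_j)=q_j^2\,\mathrm{tr}(Z_jD_j^{-1})\le40\rho q_j=240\kappa nq_j.\qquad∎$$

### A.5 The proof of Lemma 4

Let $s=\eta L\|\widehat\theta_t\|_G$, so that $s^2\le1/(8\kappa)$. By (4), $\sum_jq_j^2\|\zeta_j\|_{B_j}^2=\|\widehat\theta_t\|_G^2$. Using $B_j\succeq F_j+\Lambda_j^{-1}$ and Lemma 3, we obtain
$$\|u_i\|_{\Lambda_{j(i)}^{-1}}\le s,\qquad\|u_i\|\le s\sqrt\Gamma,\qquad(1-\gamma)\,\mathbb E\big[u_i^\top\nabla^2V(w_i+\xi)u_i\big]\le s^2.\tag{8}$$

Write $f_i(v)=u_i^\top\nabla^2V(w_i+v)u_i$. By Taylor's formula, the increase of $\mathcal G$ equals
$$(1-\gamma)\,\mathbb E_i\langle y_i,u_i\rangle+(1-\gamma)\int_0^1(1-\tau)\,\mathbb Ef_i(\xi+\tau u_i)\,d\tau .$$
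By (3), (8) and $\mathbb E_i[u_i]=\eta\widehat\theta_t$, the first term is at most $(1-\gamma)\eta\langle\bar y_t,\widehat\theta_t\rangle+\varepsilon\sqrt\Gamma$.

For the second term, fix $i$ and $\tau$. The vector $u_i$ lies in the range of $\Pi_i$, so the law of $\xi+\tau u_i$ has a density with respect to the law of $\xi$. Under the shifted law, the logarithm of this density is $\mathcal N(a^2/2,a^2)$ for some $a\le s$. It exceeds $1$ with probability at most $e^{-1/(8s^2)}\le e^{-\kappa}\le\varepsilon$. Since $0\le f_i\le\sqrt n\,\Gamma s^2$, it follows that
$$\mathbb E[f_i(\xi+\tau u_i)\mid i]\le e\,\mathbb E[f_i(\xi)\mid i]+s^2 .$$
By (8), the second term is at most $(e+1)s^2/2\le2s^2$. ∎

### A.6 The proof of Lemma 5

**Variance.** Call a mask of level $j$ *good* if it satisfies the conclusion of Lemma 2 for the pair $M_j^\top GM_j\preceq_{q_j}Z_j$. We have $z=\Pi_iz$. Also $z^\top Z_jz\le\xi^\top Z_j\xi$, because $Z_j$ is block diagonal and $|R_{t,h}|\le1$. Thus $\|\widetilde\theta_t\|_G^2$ is at most $\kappa\,\xi^\top Z_j\xi$ on good masks, and at most $q_j\,\xi^\top Z_j\xi$ on all masks. By (2), Proposition 1 and $\varepsilon q_j^2\le1$,
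$$\mathbb E_t\|\widetilde\theta_t\|_G^2\le\sum_j\Big(\frac\kappa{Lq_j}+\frac{\varepsilon q_j}L\Big)\mathrm{tr}(Z_j\Lambda_j)\le480\kappa^2n .$$
Truncation can only decrease the norm, so the first claim follows.

**Probability of truncation.** Given a mask, $Q=\xi^\top Z_j\xi$ is a nonnegative combination of squared standard Gaussians, with mean at most $m=480\kappa nH$. Jensen's inequality gives $\mathbb Ee^{Q/(4m)}\le\sqrt2$, so $Q>4m\kappa$ with probability at most $\varepsilon$. Outside this event, a good mask has $\|\widetilde\theta_t\|_G^2\le1920\kappa^3nH$. By the choice of $\eta$, no truncation occurs then. Hence truncation has probability at most $2\varepsilon$.

**Bias.** Given $(i,b,\xi)$, the mean of $R_{t,h}$ is $c_{t,h}+\langle\theta_{t,h},\nabla_hV(bw_i+\xi)\rangle$. Integrating by parts in $\xi_h$ gives $\mathbb E_t[\mathbb I_jz]=\Lambda_j\mathrm{bd}(F_j)\theta_t$. Therefore
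$$\mathbb E_t\widetilde\theta_t-\theta_t=\sum_jM_j\big(\Lambda_j\mathrm{bd}(F_j)-I\big)\theta_t .$$
By (3) and Lemma 3,
$$\|\Lambda_j\mathrm{bd}(F_j)-I\|\le\varepsilon(2\sqrt n\,\Gamma)^{1/2},\qquad G^{-1}\preceq\sum_jq_j^{-2}\Lambda_j\preceq2\Gamma I .$$
Proposition 1 then gives $\|M_j\|^2\le2\Gamma q_j\,\mathrm{tr}Z_j\le960\,\Gamma\kappa n^{3/2}q_j^2$. By Cauchy–Schwarz, truncation changes the mean by at most $(2\varepsilon\cdot2\Gamma\cdot480\kappa^2n)^{1/2}$.

Since $\|\theta_t\|\le6\sqrt n$, the total bias is at most $\kappa\sqrt\varepsilon$ times a polynomial that does not depend on $c$. For a large enough constant $c$, this is at most $1/(T\sqrt n)$. ∎

## B Implementation by gradient descent

We prove Proposition 2.

**Bounds along the descent.** By (1) and (8), each execution of Step 4 raises $\mathcal G$ by at most $\sqrt{n\Gamma}$. So $\mathcal G\le2n+T\sqrt{n\Gamma}$ as long as every descent step decreases $\mathcal G$. With $\lambda=\max_j\|\Lambda_j\|$, inequality (6) gives
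$$\mathcal G\ge\frac{\gamma\sqrt\lambda}{36\sqrt n\,LH}-\frac{Ln}2\log\lambda .$$
Hence $\lambda$ and $|\mathcal G|$ are polynomial at all iterates.

**Local coordinates.** Parametrize the points near the current one by $w_i+v_i$ and $\Lambda_j^{1/2}(I+S_j)^2\Lambda_j^{1/2}$. Here $\mathbb E_i[v_i]=0$, and each $S_j$ is symmetric and block diagonal with $\|S_j\|\le\frac12$. Up to a constant, the potential becomes
$$\mathbb E\,V\big(b(w_i+v_i)+\Pi_i\Lambda_{j(i)}^{1/2}(I+S_{j(i)})g'\big)-\sum_j\log\det(I+S_j),\qquad g'\sim\mathcal N(0,I).$$
Use the squared norm $\mathbb E_i\|v_i\|^2+\sum_j\|S_j\|_F^2$. By (1) and the bound on $\lambda$, this function is $\beta$-smooth for a polynomial $\beta\ge1$. Its gradient at the origin has components
$$(1-\gamma)(y_i-\bar y)\qquad\text{and}\qquad\Lambda_j^{1/2}\mathrm{bd}(F_j)\Lambda_j^{1/2}-I .$$
A gradient of norm at most $\varepsilon/2$ therefore implies (3).

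**Estimating the gradient.** Write $\xi=\Pi_i\Lambda_{j(i)}^{1/2}g'$, and let $Y$ be the planner's vector at $bw_i+\xi+g$. Then
$$y_i=\mathbb E[Y\mid i,\,b=1],\qquad\Lambda_j^{1/2}F_j\Lambda_j^{1/2}=\mathbb E\big[\mathbb I_j\,\Lambda_j^{1/2}\Pi_iYg'^\top\big].$$
These random variables have polynomial second moments, and there are polynomially many masks. By Chebyshev's inequality, polynomially many calls estimate the gradient and the displayed matrices to within $\varepsilon/8$, with any prescribed inverse-polynomial failure probability.

**Descent.** Stop if the estimated gradient has norm at most $\varepsilon/4$. Otherwise, take a step of length $\varepsilon/(8\beta)$ against it. The true directional derivative is at most $-\varepsilon/8$, so $\mathcal G$ decreases by at least $\varepsilon^2/(128\beta)$. The procedure thus reaches a balanced point after polynomially many steps, and it preserves $\mathbb E_i[w_i]$.

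**Step 2.** Let $\widehat F_j$ be the final symmetrized estimate of $\Lambda_j^{1/2}F_j\Lambda_j^{1/2}$. Then $B_j=\Lambda_j^{-1/2}(\widehat F_j+\frac32I)\Lambda_j^{-1/2}$ satisfies the required inequalities, and Proposition 1 supplies the $M_j$. A union bound over all estimates completes the proof. ∎

## C Inexact planning

We prove Proposition 3. Lemma 1 must be replaced by a robust spanner construction, in the spirit of [14].

**Coordinates.** Fix a small $\tau>0$ and a layer $h$. Start with the basis matrix $C=\tau I$. For each row $f$ of $C^{-1}$, consider as candidates the vectors $\tau e_a$ and the difference of the $h$-blocks reported by the planner for the rewards $\pm f$ on layer $h$. If a candidate $v$ has $|\langle f,v\rangle|>2$, put it in the column corresponding to $f$, and repeat.

Each replacement at least doubles $|\det C|$, and all columns have norm at most $3\sigma$. So there are at most $d\log_2(3\sigma/\tau)$ replacements. At termination every row satisfies $\|f\|\le2\sqrt d/\tau$. If $\delta/\tau$ is small enough, then
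$$|\langle f,v\rangle|\le2+4\delta\|f\|\le3\qquad\text{for all }v\in\mathcal K_h-\mathcal K_h .$$

Use the coordinates $\frac13C^{-1}(y_h-y_h(\pi_0))$, and discard those whose column is one of the vectors $\tau e_a$. In these coordinates the planner is $\delta'$-approximate, with $\delta'=\mathcal O(d\delta/\tau)$. Each retained vector $e_a/3$ is within $\mathcal O(\delta')$ of the new $\mathcal K_h-\mathcal K_h$. Thus, for small enough $\delta$, Lemma 1 holds, except that the formula for the expected rewards has an error of at most $3d\tau R$.

**Planner outputs.** Let $Y$ be the true vector of the policy returned at $w+g$, and let $\alpha=\delta'(\|w\|+\sqrt n)$. For every $u$,
$$V(w+u)\ge\mathbb E\langle w+u+g,Y\rangle\ge V(w)+\langle u,\mathbb EY\rangle-\alpha .$$
By (1), also $V(w+u)\le V(w)+\langle u,\nabla V(w)\rangle+\frac{\sqrt n}2\|u\|^2$. Optimizing over $u$ gives
$$\|\mathbb EY-\nabla V(w)\|^2\le2\sqrt n\,\alpha .$$
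All queries have polynomial second moments, because the $w_i$ move through polynomially many steps of polynomial length and the $\Lambda_j$ have polynomial norm.

**Conclusion.** Exactness of the planner and of the reward formula was used in three places: the Monte Carlo estimates of Appendix B, the mean of $\widetilde\theta_t$ in Lemma 5, and the expected rewards in Section 4. Each of these quantities now changes by at most a polynomial times $\sqrt{\delta'}+\tau R$. Choose $\tau R$, and then $\delta'$, to be sufficiently small inverse polynomials. The Monte Carlo tolerances are then still met, and the regret increases by $\mathcal O(1)$. ∎
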